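# How Many Gradients per Task Does Meta-Learning with Moreau Envelopes Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing the average Moreau envelope of smooth, strongly convex task losses on $\mathbb R^d$ when each sampled task can be queried at most $s$ times. For fixed $s$, First-Order MAML (FO-MAML) and its multistep variants are only guaranteed to reach a neighborhood of the solution. We ask whether any method can reach the solution itself, and prove that this is possible if and only if $s>d/2$. Below this threshold, two task distributions with different solutions look identical to every adaptive method, however many tasks it samples. Above it, $\lfloor d/2\rfloor+1$ nonadaptive gradients per task give squared error $\tilde O(k^{-\min\{1,2/d\}})$ after $k$ tasks, and no fixed budget improves this rate by more than logarithmic factors. The algorithm never solves an inner problem, needs no Hessian smoothness, and works for every regularization parameter. If only function values are available, the threshold becomes exactly $d+1$ queries per task.

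## 1 Introduction

Gradient-based meta-learning looks for a model that can be adapted to a new task at small cost (Finn et al., 2017). A convenient formulation replaces each task loss by its Moreau envelope (Zhou et al., 2019), and the same objective is used in personalized federated learning (Dinh et al., 2020). It preserves convexity and smoothness, but each of its stochastic gradients is defined by an inner minimization problem.

Practical methods cut the inner problem short. Mishchenko, Hanzely and Richtárik (2023) analyzed FO-MAML, which uses two gradients per task, and its multistep extension FO-MuML. Their bounds contain a residual term that decreases with the number of inner steps but not with the number of sampled tasks. Is such a term unavoidable? A fixed number of queries cannot locate the proximal point of a task. However, the outer problem needs only the *average* proximal point, so a method might arrange for its errors to cancel across tasks.

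We show that this can be done precisely when the budget exceeds half the dimension. In particular, the two gradients that FO-MAML spends on a task are enough for exact convergence when $d\le3$, and no use of them is enough when $d\ge4$. We also find the optimal rate for every fixed dimension and budget, up to logarithmic factors.

### 1.1 Related work

**Table 1.** Squared distance to the solution after $k$ tasks. Constants depend on the dimension and problem parameters. The first row combines the bias bound of Mishchenko et al. (2023) with decreasing stepsizes.

| Method | Queries per task | Error | Reference |
|---|---|---|---|
| FO-MuML, $\alpha L<1$ | $s$ gradients | $O(1/k+(\alpha L)^{2s})$ | Section 3.1 |
| Any | $s\le d/2$ gradients | $\Omega(1)$ | Theorem 1 |
| Algorithm 1 | $\lfloor d/2\rfloor+1$ gradients | $\tilde O(k^{-\min\{1,2/d\}})$ | Theorem 2 |
| Any | any fixed number | $\tilde\Omega(k^{-\min\{1,2/d\}})$ | Theorem 3 |
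| Best possible | $s$ values | $o(1)$ iff $s\ge d+1$ | Theorem 4 |

The closest work is that of Mishchenko et al. (2023). They observe that a task gradient is an exact envelope gradient at a *virtual* point, and use this in their analysis. Our algorithm is built on the same observation.

Earlier negative results concern different questions. Fallah et al. (2020) show that FO-MAML can miss the solution of the MAML objective. Hu et al. (2020) prove lower bounds for oracles whose bias is part of the model. Lower bounds for bilevel optimization (Kwon et al., 2024; Ji, 2025; Pan and Yang, 2026) count total oracle calls in high dimension. Classical oracle bounds (Nemirovski and Yudin, 1983) concern one function and do not exclude cancellation across tasks.

Multilevel Monte Carlo gives nearly unbiased proximal points at small *expected* cost (Blanchet and Glynn, 2015; Asi et al., 2021). It occasionally runs a long inner loop, which a hard budget forbids. The exponent $\min\{1,2/d\}$ also appears in one-shot federated learning (Salehkaleybar et al., 2021), where the objective is the average loss and the limited resource is communication.

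Our proofs adapt several classical ideas:

- Signed measures with vanishing projections are used to show sharpness of the Cramér–Wold theorem (Bélisle et al., 1997; Cuesta-Albertos et al., 2007).
- Lemma 2 is a form of the integral formula for the degree of a map (Heinz, 1959), related to the Kac–Rice formula.
- Lemma 4 is a quantitative differentiation estimate in the spirit of Dorronsoro (1985).
- Theorem 4 uses Euler characteristics of piecewise linear sublevel sets, as in Banchoff (1967).

## 2 Background and mathematical formulation

### 2.1 Notation

Fix $0<\mu<L$ and $\alpha,G>0$. Let $\mathcal F$ be the set of $L$-smooth, $\mu$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ with $|f(0)|\le G$ and $\|\nabla f(0)\|\le G$. Positive constants $c,C$ depend only on $d,\mu,L,\alpha,G$ and may change between occurrences. A subscript $s$ marks additional dependence on $s$.

We write $B(x,r)$ for an open ball, $\omega_d$ for the volume of the unit ball, and $D\psi$ for a Jacobian. The adjugate of a matrix $J$ is $\operatorname{adj}J$, which equals $(\det J)J^{-1}$ when $J$ is invertible.

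### 2.2 Objective and query model

Given a distribution $P$ on $\mathcal F$, we seek the minimizer $x_P^*$ of
$$
F_P(x)=\mathbb E_{f\sim P}[F_f(x)],\qquad F_f(x)=\min_z\Big\{f(z)+\frac1{2\alpha}\|z-x\|^2\Big\}.
$$
The inner minimizer is denoted by $z_f(x)$.

**Definition 1.** A *method with budget $s$* receives independent tasks $f_1,\dots,f_k\sim P$, one at a time. It queries each task at no more than $s$ points and observes the value and gradient there. It may be randomized, adapt to everything seen so far, and use unlimited memory and computation. Its output is $\hat x$. The minimax error is
$$
\mathcal R_k(s)=\inf_{\text{methods}}\ \sup_P\ \mathbb E\|\hat x-x_P^*\|^2 .
$$

Restricting the supremum to finite sums of arbitrary size does not change $\mathcal R_k(s)$; see Appendix A.

### 2.3 Formulation properties

We use the following standard facts, which can be found in Proposition 1 and Lemmas 1 and 3 of Mishchenko et al. (2023). The envelope $F_f$ is $\frac1\alpha$-smooth and $\mu_F$-strongly convex, where $\mu_F=\frac{\mu}{1+\alpha\mu}$. Moreover,
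$$
\nabla F_f(x)=\frac{x-z_f(x)}{\alpha},\qquad z_f=Y_f^{-1},\qquad\text{where } Y_f(z)=z+\alpha\nabla f(z). \tag{1}
$$
The map $Y_f$ is $\Lambda$-Lipschitz with $\Lambda=1+\alpha L$, and $z_f$ is $1$-Lipschitz. It follows that $\|z_f(x)\|\le\|x\|+\alpha G$ and $\|\nabla F_P(0)\|\le G$. Hence $x_P^*$ lies in the ball $X=\{x:\|x\|\le R\}$ with $R=G/\mu_F$.

Our upper bounds use projected SGD,
$$
x^0=0,\qquad x^{t+1}=\Pi_X\Big(x^t-\frac{2}{\mu_F(t+2)}\,g^t\Big), \tag{2}
$$
together with a routine estimate.

**Lemma 1.** Suppose that, conditionally on the past, $\|\mathbb E g^t-\nabla F_P(x^t)\|\le b$ and $\mathbb E\|g^t\|^2\le M^2$. Then
$$
\mathbb E\|x^k-x_P^*\|^2\le\mu_F^{-2}\big(b^2+4M^2/k\big).
$$

## 3 Can a better inner loop remove the neighborhood?

### 3.1 Why existing theory does not decide this

With $s$ gradient evaluations, FO-MuML approximates $\nabla F_f(x)$ with relative error at most $(\alpha L)^s$ (Mishchenko et al., 2023, Lemma 2). Lemma 1 then gives the first row of Table 1. This argument bounds the bias by the error on a single task, so it says nothing about methods whose errors cancel.

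To rule out all such methods, we need two distributions that are *exactly* indistinguishable. Any difference between the laws of the answers, however small, becomes visible after enough tasks.

### 3.2 An impossibility result

**Theorem 1.** If $2s\le d$, there are distributions $P,Q$ on $\mathcal F$ with $x_P^*\ne x_Q^*$ such that, for every $k$, the output of every method with budget $s$ has the same law under $P$ and $Q$. Consequently, $\mathcal R_k(s)\ge c$ for all $k$.

The number $2s$ arises as follows. A quadratic on $\mathbb R^d$ is described by a symmetric matrix $M$ of order $d+1$, and a query reveals one product $Mu$. The joint law of $s$ such products depends only on the characteristic function of $M$ at matrices of rank at most $2s$. When $2s\le d$, all these matrices are singular, so we can perturb the law of $M$ without being detected. The proof shows that such a perturbation changes the law of the proximal point. A small nonlinear change of variables then makes it change the mean.

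## 4 Exact convergence with a fixed budget

### 4.1 Integrating over virtual iterates

By (1), a gradient at $z$ solves the inner problem exactly at the virtual point $Y_f(z)$. We cannot choose this point, because it depends on the task. We can, however, integrate over $z$ and change variables. For $r>0$, define
$$
K_r(w)=\frac{w}{d\,\omega_d\max\{\|w\|,r\}^d}.
$$

**Lemma 2.** Let $Y$ be a smooth diffeomorphism of $\mathbb R^d$ whose Jacobian $J$ has positive determinant. For every $\psi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$,
$$
\frac1{\omega_dr^d}\int_{B(x,r)}\psi(Y^{-1}(y))\,dy=\int D\psi(z)\,\operatorname{adj}J(z)\,K_r(x-Y(z))\,dz .
$$

*Proof.* The field $K_r$ is odd and Lipschitz, and its divergence is $\mathbf 1_{B(0,r)}/(\omega_dr^d)$. Integration by parts turns the left side into $\int D(\psi\circ Y^{-1})(y)K_r(x-y)\,dy$. Now substitute $y=Y(z)$. ∎

If $\psi$ is the identity near $Y^{-1}(x)$, the left side approximates $Y^{-1}(x)$. The right side can be sampled with one gradient, provided we can also estimate the adjugate.

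### 4.2 Why is half the dimension enough?

The entries of $\operatorname{adj}J$ have degree $d-1$ in $J$. Since $J$ is symmetric in our problem, each matrix-vector product can account for two factors.

**Lemma 3.** Let $m=\lfloor d/2\rfloor$, and let $V=(v_1,\dots,v_m)$ have independent standard Gaussian columns. There is an explicit matrix-valued polynomial $\hat A$ such that $\mathbb E\hat A(V,JV)=\operatorname{adj}J$ for every symmetric $J\in\mathbb R^{d\times d}$.

*Proof.* Let $v$ be standard Gaussian, $w=Jv$, and $\xi_{ac|be}=w_aw_c(v_bv_e-\delta_{be})$. The formula for Gaussian fourth moments gives $\mathbb E\xi_{ac|be}=J_{ab}J_{ce}+J_{ae}J_{cb}$. Using symmetry of $J$, we obtain
$$
J_{ab}=\mathbb E[w_av_b],\qquad J_{ab}J_{ce}=\tfrac12\,\mathbb E\big[\xi_{ac|be}+\xi_{ae|bc}-\xi_{ab|ce}\big].
$$
Split each monomial of $\operatorname{adj}J$ into $m$ factors of degree one or two. Replace the $j$th factor by its estimator built from $(v_j,Jv_j)$, and use independence. For $d=1$, take $\hat A=1$. ∎

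We replace the products $Jv$ by finite differences
$$
\Delta_hY(z,v)=\frac{Y(z+hv)-Y(z)}h .
$$
Without Hessian smoothness, no single $h$ is accurate for all tasks. A random $h$ is accurate on average. Let $\mathcal B=B(0,R+\alpha G+1)$. For $Y=Y_f$, define the smoothed map $Y_h(z)=\mathbb E_vY(z+hv)$, with $v$ standard Gaussian, and let $J_h=DY_h$.

**Lemma 4.** Let $N\ge2$ be an integer. Draw independently $h$ uniform on $\{N^{-2},N^{-3},\dots,N^{-N-1}\}$, $z$ uniform on $\mathcal B$, and $v$ standard Gaussian. For every $f\in\mathcal F$,
$$
\mathbb E\|\Delta_hY(z,v)-J_h(z)v\|^2\le C/N .
$$

### 4.3 Main results

Fix $\psi\in C_c^\infty(\mathcal B;\mathbb R^d)$ with $\psi(z)=z$ for $\|z\|\le R+\alpha G$.

> **Algorithm 1: SGD with integrated virtual iterates**
>
> **Input:** number of tasks $k\ge2$. Set $r=k^{-1/d}$, $N=k^2$, $x^0=0$.
>
> For $t=0,\dots,k-1$:
> 1. Sample a task $f$. Independently draw $h,z$ as in Lemma 4 and $V$ as in Lemma 3.
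> 2. Query $\nabla f$ at $z,\ z+hv_1,\dots,z+hv_m$.
> 3. Form the matrix $W$ with columns $w_j=\Delta_hY_f(z,v_j)$.
> 4. Set $\hat z=\operatorname{vol}(\mathcal B)\,D\psi(z)\,\hat A(V,W)\,K_r(x^t-Y_f(z))$.
> 5. Take the step (2) with $g^t=(x^t-\hat z)/\alpha$.

**Theorem 2.** Algorithm 1 uses $\lfloor d/2\rfloor+1$ gradients per task. For every distribution $P$ on $\mathcal F$,
$$
\mathbb E\|x^k-x_P^*\|^2\le C\rho_d(k),\qquad
\rho_d(k)=\begin{cases}1/k,&d=1,\\ (\log k)/k,&d=2,\\ k^{-2/d},&d\ge3.\end{cases}
$$

Theorems 1 and 2 show that $\mathcal R_k(s)\to0$ exactly when $2s>d$. The query points of Algorithm 1 depend neither on the iterate nor on earlier answers, and function values are not used. Thus adaptivity and function values do not affect the threshold.

For $d\ge3$, the rate is slower than the usual $1/k$. The next theorem shows that this is true of every method with a fixed budget.

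**Theorem 3.** For all $s\ge1$ and $k\ge2$,
$$
\mathcal R_k(s)\ge\max\Big\{\frac ck,\ c_s\big(k\log^{s-1}k\big)^{-2/d}\Big\}.
$$
If $d\ge3$, then also $\mathcal R_k(s)\ge c^{\,s}k^{-4/5}$.

For fixed $d$ and $s$, we conclude that
$$
\mathcal R_k(s)=\begin{cases}\Theta(1),&2s\le d,\\ \tilde\Theta\big(k^{-\min\{1,2/d\}}\big),&2s>d.\end{cases}
$$
The last statement of Theorem 3 shows that error $O(1/k)$ requires $s=\Omega(\log k)$ already in dimension three. When $\alpha L<1$, FO-MuML attains this error with $s=O(\log k)$, so the length of its inner loop has the optimal order in $k$.

Finally, let $\mathcal R_k^0(s)$ be the minimax error when queries return only function values.

**Theorem 4.** If $s\le d$, then $\mathcal R^0_k(s)\ge c$ for all $k$. If $s\ge d+1$, then $\mathcal R^0_k(s)\le Ck^{-1/(d+1)}$.

The two thresholds are $s\ge d+1$ and $2s\ge d+1$. For the purpose of exact convergence, a gradient is therefore worth two function values in every dimension.

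## 5 Conclusion

We showed that the convergence neighborhood of first-order meta-learning with Moreau envelopes can be removed exactly when each task allows more than $d/2$ gradients, and we found the optimal rate up to logarithms. These results describe what the queries make possible. Algorithm 1 is not a practical proposal: it relies on exact answers and very small finite differences, and its constants grow quickly with $d$. We have not determined the exact logarithmic factors or the optimal rate for value queries.

## References

- Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Stochastic bias-reduced gradient methods. arXiv:2106.09481.
- Banchoff, T. (1967). Critical points and curvature for embedded polyhedra. *J. Differential Geom.* 1.
- Bélisle, C., Massé, J.-C., and Ransford, T. (1997). When is a probability measure determined by infinitely many projections? *Ann. Probab.* 25.
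- Blanchet, J. and Glynn, P. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- Cuesta-Albertos, J. A., Fraiman, R., and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20.
- Dinh, C. T., Tran, N. H., and Nguyen, T. D. (2020). Personalized federated learning with Moreau envelopes. *NeurIPS*.
- Dorronsoro, J. R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95.
- Fallah, A., Mokhtari, A., and Ozdaglar, A. (2020). On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*.
- Finn, C., Abbeel, P., and Levine, S. (2017). Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*.
- Heinz, E. (1959). An elementary analytic theory of the degree of mapping in $n$-dimensional space. *J. Math. Mech.* 8.
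- Hu, Y., Zhang, S., Chen, X., and He, N. (2020). Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. arXiv:2002.10790.
- Ji, K. (2025). Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656.
- Kwon, J., Kwon, D., and Lyu, H. (2024). On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101.
- Mishchenko, K., Hanzely, S., and Richtárik, P. (2023). Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Pan, L. and Yang, J. (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
- Salehkaleybar, S., Sharifnassab, A., and Golestani, S. J. (2021). One-shot federated learning: Theoretical limits and algorithms to achieve them. *JMLR* 22.
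- Zhou, P., Yuan, X., Xu, H., Yan, S., and Feng, J. (2019). Efficient meta learning via minibatch proximal update. *NeurIPS*.

## Appendix A. Finite sums

Let $P_n$ be the uniform distribution on $n$ independent draws from $P$. Strong convexity gives
$$
\mathbb E\|x_{P_n}^*-x_P^*\|^2\le\mu_F^{-2}\,\mathbb E\|\nabla F_{P_n}(x_P^*)\|^2\le C/n .
$$
Among $k$ uniformly sampled indices, a repetition occurs with probability at most $k^2/n$. Without a repetition, the sampled tasks are independent draws from $P$, and the indices carry no information about them. We may assume that outputs lie in $X$, so all errors are bounded. Letting $n\to\infty$ shows that the worst-case error of a method over finite sums is at least its error under $P$. Our lower bounds therefore apply to every finite-sum guarantee in this sampling model that does not depend on $n$.

## Appendix B. Proofs

### B.1 Basic facts

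**Building tasks.** Let $\lambda=1+\frac{\alpha(\mu+L)}2$ and $\varepsilon_0=\frac\alpha\lambda\min\{G,\frac{L-\mu}2\}<1$. Call $\varphi\in C^2(\mathbb R^d)$ *admissible* if
$$
|\varphi(0)|\le\varepsilon_0,\qquad \|\nabla\varphi(0)\|\le\varepsilon_0,\qquad \sup_z\|\nabla^2\varphi(z)-I\|\le\varepsilon_0 .
$$
Then $f=(\lambda\varphi-\frac12\|\cdot\|^2)/\alpha$ belongs to $\mathcal F$, and $z_f(0)=\arg\min\varphi$. A query to $f$ is equivalent to a query to $\varphi$. In the lower bounds, we specify tasks through $\varphi$.

**Lemma 5** (Le Cam's two-point bound). Suppose $\mathbb E_Pz_f(0)=0$ and $\|\mathbb E_Qz_f(0)\|=\Delta$. Then $x_P^*=0$ and $\|x_Q^*\|\ge\Delta$. If the laws of $\hat x$ under $P$ and $Q$ are within $1/2$ in total variation, the mean squared error under one of them is at least $\Delta^2/8$.

*Proof.* By (1), $\nabla F_P(0)=0$. Smoothness gives $\|x_Q^*\|\ge\alpha\|\nabla F_Q(0)\|=\Delta$. Integrate the inequality $\|\hat x\|^2+\|\hat x-x_Q^*\|^2\ge\Delta^2/2$ against the minimum of the two laws, which has mass at least $1/2$. ∎

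Let $O_f(z)$ denote the answer at $z$, for either type of query.

**Lemma 6.** Suppose that $(O_f(z_1),\dots,O_f(z_s))$ has the same law under $P$ and $Q$ for all fixed $z_1,\dots,z_s$. Then the output of every method with budget $s$ has the same law under $P$ and $Q$.

*Proof.* By conditioning on the random seed and the answers from earlier tasks, it suffices to treat one task and a deterministic method. Let $H_j$ be the list of the first $j$ answers. We prove by induction that
$$
\big(H_j,O_f(z_{j+1}),\dots,O_f(z_s)\big)
$$
has the same law under $P$ and $Q$ for all fixed $z_{j+1},\dots,z_s$. The case $j=0$ is the hypothesis.

Let $\zeta(H_j)$ be the next query, and let $\zeta_n(H_j)$ be its rounding to $n^{-1}\mathbb Z^d$. Summing the induction hypothesis over the countably many values of $\zeta_n$ shows that
$$
\big(H_j,O_f(\zeta_n(H_j)),O_f(z_{j+2}),\dots,O_f(z_s)\big)
$$
has the same law under both distributions. Since $O_f$ is continuous, letting $n\to\infty$ proves the claim for $j+1$. ∎

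### B.2 Proof of Lemma 1

Let $a_t=\mathbb E\|x^t-x_P^*\|^2$ and $\beta_t=\frac2{\mu_F(t+2)}$. Nonexpansiveness of the projection, strong convexity and Young's inequality give
$$
a_{t+1}\le(1-\beta_t\mu_F)a_t+\beta_tb^2/\mu_F+\beta_t^2M^2 .
$$
Multiplying by $(t+1)(t+2)$ yields
$$
(t+1)(t+2)a_{t+1}\le t(t+1)a_t+\mu_F^{-2}\big(2(t+1)b^2+4M^2\big).
$$
Sum over $t=0,\dots,k-1$ and divide by $k(k+1)$. ∎

### B.3 Proof of Theorem 1

Steps 1–3 hold for every $d\ge1$, with empty determinants equal to one. We use $2s\le d$ only in Step 4.

**Step 1: a signed measure on quadratics.** Write a symmetric matrix with indices $0,\dots,d$ as
$$
M=\begin{pmatrix}t&b^\top\\ b&A\end{pmatrix},\qquad\text{and let}\qquad q_M(w)=\tfrac12t+b^\top w+\tfrac12w^\top Aw .
$$
Use the entries $M_{ij}$ with $i\le j$ as coordinates. Define
$$
\partial_{ij}=\partial_{ji}=\frac{1+\delta_{ij}}2\frac{\partial}{\partial M_{ij}},\qquad \mathcal D=\det(\partial_{ij})_{0\le i,j\le d}.
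$$
With this normalization, $\partial_{ij}\operatorname{tr}(\Xi M)=\Xi_{ij}$ for every symmetric $\Xi$.

Let $p(M)=p_0(t)p_1(b)p_2(A)$, where the three factors are smooth and compactly supported in small neighborhoods of $0$, $0$ and $I$. Take $p_0,p_2$ to be probability densities, and take $p_1(b)=2b_1^2$ near $b=0$. Put $\nu=\mathcal Dp$. Integration by parts gives
$$
\int e^{\mathrm i\operatorname{tr}(\Xi M)}\nu(M)\,dM=(-\mathrm i)^{d+1}\det\Xi\int e^{\mathrm i\operatorname{tr}(\Xi M)}p(M)\,dM. \tag{3}
$$
This vanishes for all singular $\Xi$. In particular, $\int\nu=0$.

**Step 2: the law of the minimizer changes.** The minimizer of $q_M$ is $w_M=-A^{-1}b$. The image of $\nu$ under $M\mapsto w_M$ has the continuous, compactly supported density
$$
\pi(w)=\int\nu(t,-Aw,A)\det A\,dt\,dA .
$$
We claim that $\pi(0)\ne0$. Apply the polynomial identity $\det M=t\det A-b^\top(\operatorname{adj}A)b$ to the commuting operators $\partial_{ij}$. Since $p_1(0)=0$ and $\partial_{0i}\partial_{0j}p_1(0)=\delta_{i1}\delta_{j1}$, we get
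$$
\nu(t,0,A)=-p_0(t)\,\mathcal D'p_2(A),\qquad \mathcal D'=\det(\partial_{ij})_{2\le i,j\le d}.
$$
Integrating by parts $d-1$ times gives $\pi(0)=(-1)^d\int p_2(A)\,\mathcal D'\det A\,dA$.

Let $A'=(A_{ij})_{2\le i,j\le d}$. The polynomial $\det A-A_{11}\det A'$ has degree at most $d-2$ in the entries of $A'$, so $\mathcal D'$ annihilates it. Expand $\det A'=\sum_\kappa c_\kappa(A')^\kappa$ in monomials of its independent entries, and let $o(\kappa)$ be the number of off-diagonal factors. All these monomials have the same degree, so
$$
\gamma:=\mathcal D'\det A'=\sum_\kappa c_\kappa^2\,2^{-o(\kappa)}\kappa!>0 .
$$
Therefore $\pi(0)=(-1)^d\gamma\int p_2(A)A_{11}\,dA\ne0$.

**Step 3: the mean changes.** Choose $\theta\in C_c^\infty(\mathbb R^d)$ with $\int\theta\pi\ne0$, and set
$$
\Phi(w)=w+\eta\,\theta(w)e_1,\qquad \varphi_M=q_M\circ\Phi^{-1}.
$$
For small $\eta$, the map $\Phi$ is a diffeomorphism equal to the identity outside the support of $\theta$. As $\eta\to0$, we have $\varphi_M-q_M\to0$ in $C^2$, uniformly over $M\in\operatorname{supp}p$. Hence all these $\varphi_M$ are admissible if the neighborhoods in Step 1 and then $\eta$ are small enough.

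The positive and negative parts $\nu_\pm$ of $\nu$ have the same mass $Z>0$. Let $P_\pm$ be the law of the task $\varphi_M$ when $M$ has density $\nu_\pm/Z$. The minimizer of $\varphi_M$ is $\Phi(w_M)$, so
$$
\mathbb E_{P_+}z_f(0)-\mathbb E_{P_-}z_f(0)=\frac1Z\Big(\int w\,\pi(w)\,dw+\eta e_1\int\theta\pi\Big).
$$
This vanishes for at most one value of $\eta$, which we avoid.

Let $\bar z=\mathbb E_{P_+}z_f(0)$. With the choices above small enough, $\|\bar z\|\le\varepsilon_0$, so $\varphi^\circ(z)=\frac12\|z\|^2+\langle\bar z,z\rangle$ is admissible. Its minimizer is $-\bar z$. Define
$$
P=\tfrac12(P_++\delta_{\varphi^\circ}),\qquad Q=\tfrac12(P_-+\delta_{\varphi^\circ}).
$$
Then $\mathbb E_Pz_f(0)=0\ne\mathbb E_Qz_f(0)$.

**Step 4: the answers do not change.** Put $u(z)=(1,\Phi^{-1}(z))\in\mathbb R^{d+1}$. Then
$$
\varphi_M(z)=\tfrac12u(z)^\top Mu(z),\qquad \nabla\varphi_M(z)=Du(z)^\top Mu(z).
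$$
Thus the answers at fixed points $z_1,\dots,z_s$ are functions of $(Mu_1,\dots,Mu_s)$, where $u_j=u(z_j)$. Every linear functional of this tuple has the form
$$
\sum_{j=1}^sa_j^\top Mu_j=\operatorname{tr}(\Xi M),\qquad \Xi=\frac12\sum_{j=1}^s\big(a_ju_j^\top+u_ja_j^\top\big).
$$
Since $\operatorname{rank}\Xi\le2s\le d$, the matrix $\Xi$ is singular. By (3), the tuple has the same characteristic function under $\nu_+/Z$ and $\nu_-/Z$. Lemmas 6 and 5 complete the proof. ∎

### B.4 Proof of Lemma 4

Gaussian smoothing preserves convexity and $L$-smoothness. Hence $J_h$ is symmetric, and
$$
I\preceq J_h\preceq\Lambda I,\qquad \sup_z\|Y_h(z)-Y(z)\|\le\Lambda\sqrt d\,h. \tag{4}
$$
For fixed $h$, let $e(h)=\mathbb E_{z,v}\|\Delta_hY(z,v)\|^2$, which lies in $[0,d\Lambda^2]$. Differentiating the Gaussian convolution gives $J_h(z)=\mathbb E_v[\Delta_hY(z,v)v^\top]$. Expanding the square, we obtain
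$$
\mathbb E_{z,v}\|\Delta_hY(z,v)-J_h(z)v\|^2=e(h)-\mathbb E_z\|J_h(z)\|_{\mathrm F}^2. \tag{5}
$$

We bound the last term from below using the coarser scale $h'=Nh\le1/N$. By (4), $\|\Delta_{h'}Y-\Delta_{h'}Y_h\|\le C/N$, and both differences have norm at most $\Lambda\|v\|$. Together with Jensen's inequality, this gives
$$
e(h')\le\mathbb E_{z,v}\|\Delta_{h'}Y_h(z,v)\|^2+\frac CN\le\int_0^1\mathbb E_{z,v}\|J_h(z+th'v)v\|^2\,dt+\frac CN .
$$
Given $v$, the laws of $z$ and $z+th'v$ are within $Ch'\|v\|$ in total variation. Since $\|J_hv\|^2\le\Lambda^2\|v\|^2$, we conclude that
$$
e(h')\le\mathbb E_z\|J_h(z)\|_{\mathrm F}^2+C/N .
$$
So (5) is at most $e(h)-e(Nh)+C/N$. The average of this bound over the $N$ values of $h$ telescopes and is at most $(d\Lambda^2+C)/N$. ∎

### B.5 Proof of Theorem 2

Fix $f\in\mathcal F$ and $x=x^t\in X$, and write $Y=Y_f$. We use that $K_r$ is $Cr^{-d}$-Lipschitz and that
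$$
\|K_r(w)\|\le C\max\{\|w\|,r\}^{1-d}.
$$

**Bias.** Compare $\hat z$ with the idealized estimator
$$
\tilde z=\operatorname{vol}(\mathcal B)\,D\psi(z)\,\hat A(V,J_h(z)V)\,K_r(x-Y_h(z)).
$$
By (4), $Y_h$ is a smooth diffeomorphism with a $1$-Lipschitz inverse. Lemmas 3 and 2 show that $\mathbb E[\tilde z\mid h]$ is the average of $\psi\circ Y_h^{-1}$ over $B(x,r)$. For $y$ in this ball,
$$
\|Y_h^{-1}(y)-z_f(x)\|\le\|y-Y_h(z_f(x))\|\le r+Ch .
$$
Since $\psi(z_f(x))=z_f(x)$ and $h\le r$, it follows that $\|\mathbb E\tilde z-z_f(x)\|\le Cr$.

The map $\hat A$ is a fixed polynomial, and both $w_j$ and $J_h(z)v_j$ have norm at most $\Lambda\|v_j\|$. Therefore
$$
\|\hat z-\tilde z\|\le C(1+\|V\|)^C\Big(r^{1-d}\sum_{j=1}^m\|w_j-J_h(z)v_j\|+r^{-d}h\Big).
$$
By Cauchy–Schwarz and Lemma 4, and since $r^{-d}=k$ and $N=k^2$,
$$
\mathbb E\|\hat z-\tilde z\|\le C\big(r^{1-d}N^{-1/2}+r^{-d}N^{-2}\big)=C(r+k^{-3})\le Cr .
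$$
Thus $\|\mathbb E\hat z-z_f(x)\|^2\le Cr^2\le C\rho_d(k)$.

**Second moment.** We have $\|x-Y(z)\|\ge\|z-z_f(x)\|$ and $\|\hat A(V,W)\|\le C(1+\|V\|)^C$. Hence
$$
\mathbb E\|\hat z\|^2\le C\int_{\|u\|\le C}\max\{\|u\|,r\}^{2-2d}\,du .
$$
The integral is $O(1)$ for $d=1$, $O(\log(e/r))$ for $d=2$, and $O(r^{2-d})$ for $d\ge3$. In each case it is at most $Ck\rho_d(k)$.

Both bounds are uniform in $f$ and $x$. Averaging over $f\sim P$ and using (1), we can apply Lemma 1 with $b^2\le C\rho_d(k)$ and $M^2\le Ck\rho_d(k)$. ∎

### B.6 Proof of Theorem 3

For the bound $c/k$, use the two tasks $\frac12\|z\|^2\pm\varepsilon_0\langle e_1,z\rangle$. Give the plus sign probability $\frac12$ under $P$ and $\frac12+\frac1{4\sqrt k}$ under $Q$. The Kullback–Leibler divergence of $Q^{\otimes k}$ from $P^{\otimes k}$ is at most $1/4$, so Pinsker's inequality and Lemma 5 apply.

For the other bounds, we hide a shift of the minimizer inside a sequence of nested random balls.

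**Construction.** Fix an integer $n\ge1$, a bit $\sigma\in\{0,1\}$ and a small constant $\varepsilon\in(0,\frac14]$. Let $u_0,\dots,u_{n-1}$ be independent and uniform in the unit ball, and let $u_n=\sigma e_1$. Put
$$
r_j=4^{-j},\qquad a_0=0,\qquad a_{j+1}=a_j+\varepsilon r_ju_j,\qquad U_j=B(a_j,r_j).
$$
Then $U_{j+1}\subset B(a_j,r_j/2)$. Choose $\chi\in C_c^\infty(B(0,1))$ equal to one on $B(0,\frac12)$, and define
$$
\varphi(z)=\frac12\|z\|^2-\sum_{j=0}^n\varepsilon r_j\langle u_j,z-a_j\rangle\,\chi\Big(\frac{z-a_j}{r_j}\Big). \tag{6}
$$
The value, gradient and Hessian of the $j$th summand are bounded by $C\varepsilon r_j^2$, $C\varepsilon r_j$ and $C\varepsilon$. Its Hessian vanishes outside the shell $U_j\setminus B(a_j,r_j/2)$, and these shells are disjoint. So $\varphi$ is admissible for some $\varepsilon$ that does not depend on $n$ or $s$.

Near $a_{n+1}$ all cutoffs equal one, which gives $\nabla\varphi(a_{n+1})=0$. Denoting the law of the task by $P_\sigma$, we get
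$$
\mathbb E_{P_\sigma}z_f(0)=\mathbb E a_{n+1}=\sigma\varepsilon4^{-n}e_1 .
$$
For the same $u_0,\dots,u_{n-1}$, the tasks with $\sigma=0$ and $\sigma=1$ give identical answers outside $U_n$.

**Probability of reaching $U_n$.** Take $\sigma=0$ and a deterministic method acting on one task. Let $\tau_i$ be the number of balls among $U_0,\dots,U_n$ that contain at least one of the first $i$ queries, so that $\tau_0=0$. Let $\mathcal G_j$ be the $\sigma$-field generated by $u_0,\dots,u_{j-1}$.

For $j\le n$, simulate the method on (6) with only the summands of index less than $j$. Both this simulation and $U_j$ are $\mathcal G_j$-measurable. We have $\tau_i\le j$ exactly when the first $i$ simulated queries avoid $U_j$, and in that case the true and simulated answers agree. Hence $\tau_i$ is a stopping time for $(\mathcal G_j)$, and on $\{\tau_i=j\}$ the next query is $\mathcal G_j$-measurable.

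For $j<l\le n$, the center $a_l$ equals $a_j+\varepsilon r_ju_j$ plus an independent vector. Given $\mathcal G_j$, its density is therefore at most $\omega_d^{-1}(\varepsilon r_j)^{-d}$. A $\mathcal G_j$-measurable point thus lies in $U_l$ with conditional probability at most $(r_l/(\varepsilon r_j))^d$. Taking $l=j'-1$, we obtain on $\{\tau_i=j\}$
$$
\mathbb P(\tau_{i+1}=j'\mid\mathcal G_j)\le(4/\varepsilon)^d\,4^{-d(j'-j)}
$$
for $j'\ge j+2$. The bound also holds for $j'\in\{j,j+1\}$, where its right side is at least one.

There are $\binom{n+s}{s-1}$ possible sequences $0\le\tau_1\le\dots\le\tau_s=n+1$. Multiplying the bounds along each sequence gives
$$
\mathbb P(\text{some query lies in }U_n)\le p_n:=\binom{n+s}{s-1}(4/\varepsilon)^{ds}\,4^{-dn}.
$$

**Choice of depth.** Couple the runs under $P_0$ and $P_1$ by using the same seed and the same vectors $u_0,\dots,u_{n-1}$ for each task. Condition on the seed and the earlier tasks, and take a union bound over the $k$ tasks. The outputs then differ with probability at most $kp_n$.

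Let $n$ be the least nonnegative integer with $kp_n\le\frac12$. It is positive because $p_0\ge1$. Lemma 5 gives $\mathcal R_k(s)\ge\varepsilon^216^{-n}/8$, and minimality of $n$ gives
$$
4^{d(n-1)}\le2k\binom{n-1+s}{s-1}C^s. \tag{7}
$$
Bounding the binomial coefficient by $2^{n-1+s}$ yields
$$
2^{(2d-1)(n-1)}\le kC^s .
$$
For $d\ge3$, this implies $16^{-n}\ge c^sk^{-4/5}$. For every $d$, it implies $n\le C_s\log k$. Returning to (7) and bounding the binomial coefficient by $(n+1)^{s-1}$, we get $4^{dn}\le C_sk\log^{s-1}k$. This proves the remaining bound. ∎

### B.7 Proof of Theorem 4

**Lower bound.** Use $P$ and $Q$ from Appendix B.3. A linear combination of $s$ values has the form
$$
\sum_{j=1}^s c_j\varphi_M(z_j)=\operatorname{tr}(\Xi M),\qquad \Xi=\frac12\sum_{j=1}^sc_ju_ju_j^\top .
$$
If $s\le d$, then $\Xi$ is singular. The claim follows from (3) and Lemmas 6 and 5.

**Upper bound.** Let $\delta\in(0,1]$, and take the standard (Freudenthal) triangulation of $\mathbb R^d$ with vertex set $\delta\mathbb Z^d$. For $f\in\mathcal F$ and $\|x\|\le R+1$, put
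$$
\varphi_x(z)=f(z)+\frac1{2\alpha}\|z-x\|^2,\qquad z^*=z_f(x).
$$
For a simplex $S$ of any dimension, let $m_S(x)$ be the maximum of $\varphi_x$ over its vertices. The simplices with $m_S(x)\le t$ form a finite complex, whose Euler characteristic is
$$
E(t)=\sum_S(-1)^{\dim S}\,\mathbf 1\{m_S(x)\le t\}.
$$
We show that $E(t)$ is close to a step function that jumps at $F_f(x)$.

Let $\bar\varphi$ be the piecewise linear interpolant of $\varphi_x$. By smoothness, on each $d$-simplex we have $|\bar\varphi-\varphi_x|\le C\delta^2$ and $\|\nabla\bar\varphi-\nabla\varphi_x\|\le C\delta$. Strong convexity gives
$$
\langle\nabla\varphi_x(z),z-z^*\rangle\ge\|z-z^*\|^2/\alpha .
$$
Hence $\bar\varphi$ increases along every ray from $z^*$ beyond some distance $C_1\delta$. Within that distance, $\bar\varphi\le F_f(x)+C_2\delta^2$. For $t\ge F_f(x)+C_2\delta^2$, the set $\{\bar\varphi\le t\}$ is therefore star-shaped, and so contractible.

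This set deformation retracts onto the complex above. Indeed, send each of its points to the point obtained by deleting its barycentric weights at vertices with $\varphi_x>t$ and renormalizing. The remaining weight is positive, and the segment between the two points stays in the set.

It follows that $E(t)=1$ for $t\ge F_f(x)+C_2\delta^2$. Clearly $E(t)=0$ for $t<F_f(x)$. Between these levels, all contributing vertices lie within $C\delta$ of $z^*$, so $|E(t)|\le C$.

Choose a constant $T$ that exceeds $F_f(x)+C_2$ for all $f\in\mathcal F$ and $\|x\|\le R+1$. Integrating $E$ over $(-\infty,T]$ gives
$$
\sum_S(-1)^{\dim S}\big(T-m_S(x)\big)_+=T-F_f(x)+O(\delta^2). \tag{8}
$$
Since $\varphi_x(z)\ge-G-G\|z\|+\frac\mu2\|z\|^2$, only simplices inside a fixed ball contribute. They form a known set $\Sigma$ with $|\Sigma|\le C\delta^{-d}$.

For each task, draw $S$ uniformly from $\Sigma$ and query $f$ at its vertices, of which there are at most $d+1$. These values determine
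$$
\hat F(x)=-|\Sigma|\,(-1)^{\dim S}\big(T-m_S(x)\big)_+
$$
for every $x$. Define $g^t$ by $g_i^t=(\hat F(x^t+\delta e_i)-\hat F(x^t))/\delta$. By (8) and smoothness of $F_f$, its bias is at most $C\delta$. Each $m_S$ with $S\in\Sigma$ is $C$-Lipschitz on $\{\|x\|\le R+1\}$, so $\|g^t\|\le C\delta^{-d}$. Lemma 1 bounds the error by $C(\delta^2+\delta^{-2d}/k)$, and the choice $\delta=k^{-1/(2d+2)}$ gives the result. ∎
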